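\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Pat}{\mathrm{Pat}}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\LD}{\mathrm{Ldim}}
\newcommand{\Next}{\mathsf{next}}
\newcommand{\Done}{\mathsf{done}}
\newcommand{\Cur}{\mathsf{cur}}
\newcommand{\Seen}{\mathsf{seen}}
\newcommand{\New}{\mathsf{new}}

\begin{document}

\title[Learnability of finite-state classes]{On the undecidability of \\ learnability for finite-state classes}
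\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider hypothesis classes that are evaluated by a finite automaton reading an instance and a parameter in parallel. Every first-order question about such a class is decidable. First, we determine their expressive power when hypotheses may be partial: a hereditary set of finite Boolean matrices is the set of labeling patterns of a finite-state class if and only if it is recognizable in nondeterministic linear space. Second, we show that learnability of finite-state classes is undecidable. We prove an analogue of Rice's Theorem for finite automata, and show that PAC and online learnability of partial classes are $\Sigma_1$-complete. For total classes, multiclass and adversarially robust learnability are undecidable, and EMX learnability is $\Pi_2$-hard. We also refute the conjecture of \citet{BFM23} that it is decidable whether an automatic graph has cliques of bounded size.
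\end{abstract}

\maketitle

\section{Introduction}
Is learnability undecidable because of what it asks about a hypothesis class, or only because of the way the class is given to us? \citet{Sch99}, \citet{Car21} and \citet{Ste22} proved that no algorithm decides whether a class is learnable. In each case the class is given by a program, and the reduction lets that program simulate a Turing machine. Sterkenburg's proof makes the role of the presentation plain: it is an application of Rice's Theorem, and works equally well for the question whether the class is empty. The independence theorem of \citet{BHMSY19}, for the model of ``estimating the maximum'' (EMX), needs no programs, but it depends on the cardinality of an uncountable domain.

One might therefore hope that learnability becomes decidable for countable classes presented by a sufficiently weak device. The natural test case is the finite automaton. In a \emph{finite-state class}, instances and parameters are finite words, and an automaton computes the label in a single pass over both. The first-order theory of such a class is decidable. In particular, for every $d$ we can decide whether its VC dimension is at least $d$.

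Section \ref{sec:char} determines what finite-state classes can express. We allow hypotheses to be partial, as in the theory of \citet{AHHM21}, and consider the \emph{patterns} of a class: the finite Boolean matrices obtained by evaluating some hypotheses on some instances where they are all defined. The patterns of a finite-state class obey two evident restrictions. They are closed under deleting, permuting and duplicating rows and columns, and they can be recognized in nondeterministic linear space. Our main result, Theorem \ref{thm:main}, is that there are no other restrictions. Thus an automaton that only ever sees one instance and one parameter can enforce an arbitrary hereditary linear-space condition on the whole matrix.

Section \ref{sec:undec} draws the consequences for learnability. Every nontrivial asymptotic property of the patterns of a finite-state class is undecidable (Theorem \ref{thm:rice}). So is every notion of learnability of partial classes that lies between online and PAC learnability (Theorem \ref{thm:gap}). This carries over to multiclass and robust learning of total classes, and gives a particular finite automaton whose learnability is independent of ZFC. By a separate and simpler reduction, EMX learnability is $\Pi_2$-hard (Theorem \ref{thm:emx}), whereas PAC learnability is $\Sigma_1$-complete. In Section \ref{sec:concl} we relate this difference to Sterkenburg's discussion of the theorem of Ben-David et al.

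\subsection*{Related work}
Computable PAC learning was introduced by \citet{AABLU20}, and the two numbered questions of \citet{Ste22} on its characterization were taken up by \citet{DKRS23}. We continue the other half of Sterkenburg's paper, on the decision problem and its arithmetical complexity.

Finite-state classes are automatic structures \citep{KN95,BG04}. \citet{JLS12} study their identification in the limit, and \citet{BM26} show that finite VC dimension implies polynomial-time fitting for classes definable in B\"uchi arithmetic. It is decidable whether an automatic graph has an infinite clique \citep[see][]{KL10}. \citet[Conjecture 7.3]{BFM23} conjectured the same for the existence of arbitrarily large finite cliques. A recent preprint on the undecidability of colorability for automatic graphs \citep{Col27} lists this conjecture as open.

The closest precedent we know for Theorem \ref{thm:main} is in distributed computing. \citet{MCS11} show that finite-state agents with finite memory on each pair can arrange themselves in a line and use that memory as a Turing tape. We use this idea too. The additional difficulty here is that our computations must survive the deletion of any agents, so that they can never check that an agent exists. The same feature is present in the population control problem of \citet{BDGGG19}, which has no memory on pairs and is decidable.

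\section{Preliminaries}\label{sec:prel}

\subsection{Learning with partial hypotheses}
Let $\cX$ be a countable domain. A \emph{partial hypothesis} is a function $h:\cX\to\{0,1,*\}$, where $*$ means ``undefined.'' It is \emph{total} if it never takes the value $*$. The risk of $h$ under a distribution $\cD$ on $\cX\times\{0,1\}$ is $L_\cD(h):=\mathbb{P}_{(x,y)\sim\cD}[h(x)\neq y]$, so an undefined value counts as an error.

\begin{definition}
A class $\cH$ of partial hypotheses is \emph{PAC learnable} if there are a function $A$ from samples to total hypotheses and a function $m_\cH:(0,1)^2\to\mathbb{N}$ such that
\[
\mathbb{P}_{S\sim\cD^m}\left[L_\cD(A(S))\leq\epsilon\right]\geq1-\delta
\]
whenever $m\geq m_\cH(\epsilon,\delta)$ and $L_\cD(h)=0$ for some $h\in\cH$. It is \emph{online learnable} if some sequential prediction rule makes a uniformly bounded number of mistakes on all sequences in $\cX\times\{0,1\}$ that agree with a member of $\cH$.
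\end{definition}

A finite set $X\subseteq\cX$ is \emph{shattered} if every function $X\to\{0,1\}$ is the restriction of a member of $\cH$, and $\VC(\cH)$ is the supremum of the sizes of shattered sets. A \emph{shattered tree} of depth $d$ consists of instances $x_\sigma$ for $\sigma\in\{0,1\}^{<d}$ and hypotheses $h_\tau\in\cH$ for $\tau\in\{0,1\}^d$, such that $h_\tau(x_\sigma)=b$ whenever $\sigma b$ is a prefix of $\tau$. The Littlestone dimension $\LD(\cH)$ is the supremum of the depths of shattered trees. Always $\VC(\cH)\leq\LD(\cH)$.

\begin{theorem}[\citealp{AHHM21}]\label{thm:ahhm}
A class $\cH$ of partial hypotheses is PAC learnable if and only if $\VC(\cH)<\infty$, and online learnable if and only if $\LD(\cH)<\infty$.
\end{theorem}

\subsection{Finite-state classes}

\begin{definition}
Let $\Sigma$ and $\Gamma$ be finite alphabets. Let $\cA$ be a deterministic finite automaton that reads words $x\in\Sigma^*$ and $\theta\in\Gamma^*$ in parallel, the shorter one padded with blanks, and whose states are labeled $0$, $1$ or $*$. Write $h_\theta(x)$ for the label of the state it ends in. The class $\cH_\cA:=\{h_\theta:\theta\in\Gamma^*\}$ on the domain $\Sigma^*$ is a \emph{finite-state class}.
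\end{definition}

\begin{example}
With numbers written in binary, least significant digit first, the thresholds $x<\theta$ form a total finite-state class of VC dimension 1. The hypotheses ``$x$ and $\theta$ have a 1 in a common position'' form one of infinite VC dimension. Any two mutually exclusive formulas of Presburger arithmetic in $x$ and $\theta$, one for each label, define a finite-state class of partial hypotheses.
\end{example}

In decision problems, a finite-state class is always given by its automaton. The first-order theory of the relations $h_\theta(x)=b$ is decidable, uniformly in the automaton \citep{KN95,BG04}. We write $\phi_e$ for the function computed by the $e$-th Turing machine, and $\phi_e(e)\downarrow$ or $\phi_e(e)\uparrow$ according as this machine halts on input $e$ or not.

\subsection{Patterns}
All matrices are finite, with at least one row and one column. As an input to a machine, a matrix is written out row by row.

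\begin{definition}
An $r\times c$ Boolean matrix $G$ is a \emph{pattern} of $\cH$ if there are instances $x_1,\dots,x_r$ and hypotheses $h_1,\dots,h_c\in\cH$, not necessarily distinct, with $h_j(x_i)=G(i,j)$ for all $i,j$. We write $\Pat(\cH)$ for the set of patterns of $\cH$.
\end{definition}

The patterns determine the VC dimension, and hence whether $\cH$ is PAC learnable. A set of Boolean matrices is \emph{hereditary} if it is closed under deleting, permuting and duplicating rows and columns. Every $\Pat(\cH)$ is hereditary. A matrix is \emph{reduced} if it has no two equal rows and no two equal columns. Removing duplicates from $G$ gives a reduced matrix $\mathrm{red}(G)$, and a hereditary set contains $G$ if and only if it contains $\mathrm{red}(G)$.

\begin{fact}\label{fact:easy}
For every $\cA$, the set $\Pat(\cH_\cA)$ is recognized by a nondeterministic linear-space machine, which can be computed from $\cA$. The relations $\VC(\cH_\cA)\geq d$ and $\LD(\cH_\cA)\geq d$ are decidable, given $\cA$ and $d$.
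\end{fact}
\begin{proof}
Guess the words $x_i$ and $\theta_j$ simultaneously, letter by letter. It suffices to remember which words have ended, and one state of $\cA$ for each pair $(i,j)$. At the end, compare the labels of these states with the matrix. The same search works when only some entries are prescribed, which covers shattered sets and shattered trees.
\end{proof}

\section{A characterization of finite-state classes}\label{sec:char}

\begin{theorem}\label{thm:main}
A set $\cC$ of Boolean matrices equals $\Pat(\cH)$ for some finite-state class $\cH$ if and only if $\cC$ is hereditary and recognizable in nondeterministic linear space. An automaton for $\cH$ can be computed from a linear-space machine for $\cC$ together with its space bound.
\end{theorem}

Necessity is Fact \ref{fact:easy}. For sufficiency we first translate automata into a programming language. We then show how a program can obtain a reliable work tape, and finally a reliable memory as large as its input.

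\subsection{Blind programs}
A \emph{blind program} operates on a Boolean matrix $G$. It has finitely many \emph{row registers}, each holding one bit per row, finitely many \emph{column registers}, each holding one bit per column, and finitely many \emph{cell registers}, each holding one bit per entry. One read-only cell register holds $G$. The other registers are initially zero. At entry $(i,j)$, a row register is evaluated at $i$ and a column register at $j$. There are three kinds of instruction.
\begin{itemize}
\item \emph{Guess} arbitrary new contents for a row register or a column register.
\item \emph{Assign} to a register, entrywise, a fixed Boolean function of registers. A row register may be computed only from row registers, and a column register only from column registers.
\item \emph{Assert} that a fixed Boolean function of the registers is true at every entry. If it is not, the run fails.
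\end{itemize}
The program is a finite directed graph, with a start vertex and an accepting vertex, whose edges are labeled by instructions. It \emph{accepts} $G$ if some path from start to acceptance can be executed without failure. The current vertex serves as a nondeterministic finite control.

\begin{lemma}\label{lem:compile}
From a blind program we can compute an automaton $\cA$ such that $\Pat(\cH_\cA)$ is the set of matrices that the program accepts.
\end{lemma}
\begin{proof}
Let $E$ be the set of edges of the program, and $\Sigma=\Gamma=\{0,1\}\cup(E\times\{0,1\})$. A word is well formed if it consists of a \emph{header} in $\{0,1\}^*$ followed by $(e_1,\beta_1)\cdots(e_t,\beta_t)$, where $e_1\cdots e_t$ is a path from start to acceptance. The automaton checks that $x$ and $\theta$ are well formed, with headers of equal length and with the same path. It sets $b=1$ if the headers have a 1 in a common position, and $b=0$ otherwise. It then executes the path on the $1\times1$ matrix $(b)$. A guess for a row register takes the current bit $\beta$ of $x$, and a guess for a column register takes that of $\theta$. The output is $b$ if all checks and assertions succeed, and $*$ otherwise. This takes finitely many states.

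Suppose the program accepts an $r\times c$ matrix $G$. Give $x_i$ as header the $i$-th unit vector of length $r$, and give $\theta_j$ the $j$-th column of $G$. Continue each word with the path of an accepting run and the bits guessed for the corresponding row or column. Then $h_{\theta_j}(x_i)=G(i,j)$.

Conversely, suppose $h_{\theta_j}(x_i)=G(i,j)\in\{0,1\}$ for all $i,j$. Then all the words carry the same path. In the execution for $(x_i,\theta_j)$, the row registers depend only on $x_i$ and the column registers only on $\theta_j$. So these executions fit together into an accepting run on $G$.
\end{proof}

In particular, the set of accepted matrices is hereditary.

By a \emph{line} we mean a row index or a column index. Rows and columns are \emph{opposite} to each other. We regard a row or column register as a set of lines. We will use the following operations, and their transposes.
\begin{itemize}
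\item To \emph{pick} a row, guess a row register $s$ and a column register $v$, and assert $s(i)\rightarrow G(i,j)=v(j)$. Any singleton can be picked. If $G$ is reduced, then $s$ has at most one element.
\item To \emph{read} row $s$ of a cell register $P$, guess a column register $v$ and assert $s(i)\rightarrow P(i,j)=v(j)$. If $s=\{i\}$, the only possible result is $v=P(i,\cdot)$. Likewise, we read the bit that a row register holds at $s$ into the control, by branching on its value and asserting that value on $s$.
\item To \emph{write} a column register $v$ into the rows $s$ of $P$, assign $P:=(s\wedge v)\vee(\neg s\wedge P)$. Writing a bit into a row register at $s$ is similar.
\end{itemize}
What a program cannot do is assert that $s$ is nonempty. A pick may select nothing, and a read at the empty set may return anything. Thus a program can never confirm that a data structure it has built exists. We get around this by forcing a search so exhaustive that the intended structure must exist at some moment of the run.

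\subsection{Obtaining a tape}
A \emph{chain} is a sequence $\kappa=(k_1,\dots,k_\ell)$ of distinct lines that alternates between rows and columns, starting with a row. We add a formal \emph{root} $k_0$, whose opposite lines are the rows.

For each line $k$, and for the root, we keep two sets $\Next(k)$ and $\Done(k)$ of opposite lines. This takes four cell registers, and two row registers for the root. We also keep sets of lines $\Cur$, $\New$ and $\Seen$. The control records whether $\Cur$ stands for the root, a set of rows, or a set of columns.

The chain $\kappa$ is \emph{linked} if $\Next(k_t)=\{k_{t+1}\}$ for $0\leq t<\ell$. A nonempty chain is \emph{stored} if it is linked and moreover
\[
\Next(k_\ell)=\emptyset,\qquad \New=\{k_\ell\},\qquad \Seen=\{k_1,\dots,k_\ell\}.
\]
A \emph{subroutine} is a blind program that may read all these registers but changes only its own, which it clears at the start of each call.

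\begin{lemma}\label{lem:chains}
From a subroutine $T$ we can compute a blind program $\Pi_T$ with the following properties, for every matrix $G$.
\begin{enumerate}[(a)]
\item In every accepting run in which no pick selects more than one line, every nonempty chain is stored at some completed call of $T$.
\item If $T$ can be completed whenever it is called with a chain stored, then $\Pi_T$ accepts $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
The program performs any number of \emph{rounds}, then asserts that $\Done(k_0)$ contains every row, and accepts. A round starts with $\Cur$ at the root and $\Seen:=\emptyset$. It then repeats the following step any number of times:
\[
\text{read }\Next(\Cur)\text{ into }\Cur;\qquad \text{assert }\Cur\cap\Seen=\emptyset;\qquad \Seen:=\Seen\cup\Cur.
\]
The number of repetitions is the \emph{depth} of the round. The round ends in one of two ways.
\begin{description}
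\item[Open] Pick $\New$ among the lines opposite to $\Cur$, and assert $\New\cap\Seen=\emptyset$. Set $\Next(\Cur):=\New$, $\Next(\New):=\emptyset$, $\Done(\New):=\emptyset$ and $\Seen:=\Seen\cup\New$. Call $T$.
\item[Close] Read $\Next(\Cur)$ into $\New$. Assert that for each $k\in\New$, every line opposite to $k$ belongs to $\Done(k)\cup\Seen$. Add $\New$ to $\Done(\Cur)$.
\end{description}
All these assertions and updates are entrywise, as required.

For (b), traverse the chains depth first. To process a linked chain $\kappa$ of length $\ell$, take in turn each line $k\notin\kappa$ opposite to $k_\ell$. Pick $\{k\}$ in an opening round of depth $\ell$, process $\kappa k$, and perform a closing round of depth $\ell$. Every call of $T$ has a chain stored, and every assertion holds. Processing the empty chain gives an accepting run.

For (a), suppose a chain $\kappa$ of length $\ell$ is linked at the start of a round of depth at least $\ell$. The first $\ell$ reads are then at the root or at singletons, so they lead to $k_\ell$, with $\Seen=\{k_1,\dots,k_\ell\}$. The disjointness assertions give the following.
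\begin{enumerate}[(i)]
\item If the depth exceeds $\ell$, the round does not change $\Next$ or $\Done$ at $k_0,\dots,k_\ell$.
\item If the depth is $\ell$, it does not change them at $k_0,\dots,k_{\ell-1}$. It can change $\Next(k_\ell)$ only by opening, and $\Done(k_\ell)$ only by closing.
\end{enumerate}
Define a \emph{period} of $\kappa$ to be a possibly empty stretch of consecutive rounds such that
\begin{itemize}
\item at its start, $\kappa$ is linked and $\Next(k_\ell)=\Done(k_\ell)=\emptyset$;
\item all its rounds have depth at least $\ell$;
\item at its end, every line opposite to $k_\ell$ is in $\Done(k_\ell)$ or in $\kappa$.
\end{itemize}
By (i) and (ii), $\kappa$ remains linked throughout a period. The whole run is a period of the empty chain.

Now take a period of $\kappa$ and a line $k\notin\kappa$ opposite to $k_\ell$. During the period, $k$ enters $\Done(k_\ell)$. This happens in a closing round of depth $\ell$ at which $k\in\Next(k_\ell)$. Since $\Next(k_\ell)$ was empty at first, the period contains an earlier opening round of depth $\ell$. Let $\rho$ be the last such round. Its pick contained $k$, and so was $\{k\}$. Hence $\rho$ calls $T$ with $\kappa k$ stored.

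Let $\rho'$ be the first round of depth $\ell$ after $\rho$. By the choice of $\rho$, it is a closing round within the period, and it has $\New=\{k\}$ and $\Seen=\{k_1,\dots,k_\ell\}$. The rounds strictly between $\rho$ and $\rho'$ have depth at least $\ell+1$. By the assignments in $\rho$ and the assertion in $\rho'$, they form a period of $\kappa k$. Statement (a) follows by induction on the length of the chain.
\end{proof}

\begin{lemma}\label{lem:tape}
For every nondeterministic Turing machine there is a subroutine that, whenever it is called with a chain of length $\ell$ stored, faithfully simulates the machine on a tape of $\ell$ squares.
\end{lemma}
\begin{proof}
Keep the symbol on square $t$ at line $k_t$, in a fixed number of row or column registers. Keep the head position as the singleton $\{k_t\}$, and the state in the control. The two ends of the tape are marked by $\Next(k_0)$ and $\New$. To move right, read $\Next(k_t)$. To move left, read the set $\{k:k_t\in\Next(k)\}$, which is line $k_t$ of a cell register, and intersect it with $\Seen$. This gives $\{k_{t-1}\}$. By induction the head is always a singleton, so every read is correct.
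\end{proof}

By enlarging the tape alphabet we get $O(\ell)$ bits of workspace, for any desired constant.

\subsection{Obtaining a memory}
A chain can exhaust the shorter side of the matrix, but the longer side may be exponentially longer. We reach the remaining lines through their entries.

\begin{lemma}\label{lem:memory}
Let $\cC$ be hereditary and recognizable in nondeterministic linear space. There is a subroutine with the following property. Whenever it is called with a stored chain whose set $J$ of columns is nonempty, it can be completed if and only if the restriction $G_J$ of $G$ to the columns $J$ belongs to $\cC$.
\end{lemma}
\begin{proof}
Let $c=|J|$, with $J$ ordered as in the chain. An \emph{address} is a string in $\{0,1\}^c$, viewed as an integer below $2^c$. Let $R$ be the set of addresses that occur as rows of $G_J$.

\emph{The memory.} Lemma \ref{lem:tape} gives a reliable workspace of $O(c)$ bits. Given an address $a$ in the workspace, we can compute the set $s_a$ of all rows of $G_J$ that equal $a$. Start with all rows, move the head to each $j\in J$ in turn, read column $j$ of $G$, and discard the rows that disagree with $a$ there.

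The entries $s_a\times J$ of a fixed number of cell registers hold a \emph{record} of $O(c)$ bits for $a$. We write a bit to all entries of $s_a\times\{j\}$ at once. We read it by guessing its value and asserting that value on $s_a\times\{j\}$. All rows in $s_a$ always carry the same record, and the sets $s_a$ are disjoint. So the records at addresses in $R$ behave as ordinary memory. At an address outside $R$, writing has no effect and reading returns an arbitrary value. Finally, we can assert $a\notin R$, by asserting that $s_a$ is empty.

A record has three fields: $\Next(a)$, an address or \emph{nil}; $\Done(a)$, an integer up to $2^c$; and a block of $O(c)$ bits of tape. These belong to the subroutine and are distinct from the registers of Lemma \ref{lem:chains}. There is also a root $a_0=-1$, whose record is kept in the workspace. Initially $\Next(a_0)=\textit{nil}$ and $\Done(a_0)=0$. A \emph{list} is a sequence $a_1<\dots<a_n$ of members of $R$. It is \emph{linked} if $\Next(a_t)=a_{t+1}$ for $0\leq t<n$.

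\emph{The test.} Suppose a nonempty list is linked and its last element is in the workspace. Then we can simulate the machine for $\cC$ on the $n\times c$ matrix with rows $a_1,\dots,a_n$. Its tape consists of the tape blocks of these $n$ records, which we initialize in one pass along the list. The address of the block under the head is kept in the workspace, and the neighboring blocks are found by walking the list from the root. We call this procedure the \emph{test}, and let it be completed when the simulated machine accepts. For a linked list it is faithful. Whatever the contents of the memory, it never changes a $\Next$ or $\Done$ field.

\emph{The search.} The subroutine performs any number of rounds and then asserts $\Done(a_0)=2^c$. A round starts with $p:=a_0$. Any number of times, it reads $\Next(p)$, checks that this is an address greater than $p$, and makes it the new $p$. The number of these steps is the depth. It then reads $a:=\Done(p)$, checks that $p<a<2^c$, and does one of the following.
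\begin{description}
\item[Open] Set $\Next(p):=a$, $\Next(a):=\textit{nil}$ and $\Done(a):=a+1$. Run the test with last element $a$.
\item[Close] Check that $\Next(p)=a$ and $\Done(a)=2^c$. Set $\Done(p):=a+1$.
\item[Skip] Assert $a\notin R$. Set $\Done(p):=a+1$.
\end{description}

Suppose $G_J\in\cC$. By heredity, the matrix of every nonempty list is in $\cC$. To process a linked list of length $n$, go through the addresses $a>a_n$ in increasing order, using rounds of depth $n$. If $a\notin R$, skip it. Otherwise open it, process the extended list, and close it. Processing the empty list completes the subroutine.

Conversely, take any completed run. If a list $\lambda$ of length $n$ is linked, then a round of depth $n$ arrives at $p=a_n$, and changes $\Next$ and $\Done$ only at $a_n$ and above. A deeper round changes them only strictly above $a_n$. Define a period of $\lambda$ to be a possibly empty stretch of consecutive rounds of depth at least $n$, which starts with $\lambda$ linked, $\Next(a_n)=\textit{nil}$ and $\Done(a_n)=a_n+1$, and ends with $\Done(a_n)=2^c$. The list remains linked throughout a period. The whole run is a period of the empty list.

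Take a period of $\lambda$ and an address $a\in R$ above $a_n$. During the period, $\Done(a_n)$ changes only in rounds of depth $n$, and only by increments of 1. Let $\rho'$ be the round that raises it from $a$ to $a+1$. Since $a\in R$, this is a closing round. It finds $\Next(a_n)=a$, so an earlier round of depth $n$ in the period opened $a$. Let $\rho$ be the last such round before $\rho'$. No round of depth $n$ lies between $\rho$ and $\rho'$, since it would either open $a$ again or raise $\Done(a_n)$. Therefore $\rho$ completes the test with $\lambda a$ linked. Moreover, $\rho'$ reads $\Done(a)=2^c$ correctly, because $a\in R$. So the rounds strictly between $\rho$ and $\rho'$ form a period of $\lambda a$.

By induction, a faithful test is completed for the list of all members of $R$. Its matrix is therefore in $\cC$, and by heredity so is $G_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
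Let $\cC$ be hereditary and recognizable in nondeterministic linear space. The same holds for the set of transposes of its members, so Lemma \ref{lem:memory} also applies with rows and columns exchanged. Let $T$ run both versions, omitting the column version if the chain has length 1. When a chain is stored, $T$ thus checks that $\cC$ contains the restriction of $G$ to the columns of the chain, and the restriction of $G$ to the rows of the chain.

If $G\in\cC$, then all these restrictions are in $\cC$, and $\Pi_T$ accepts $G$ by Lemma \ref{lem:chains}(b). Conversely, suppose $\Pi_T$ accepts $G$. As both $\cC$ and the set of accepted matrices are hereditary, we may assume that $G$ is reduced. Then no pick selects more than one line. A longest chain contains all rows or all columns, and by Lemma \ref{lem:chains}(a) it is stored at a completed call of $T$. Hence $G\in\cC$.

So $\Pi_T$ accepts exactly $\cC$, and Lemma \ref{lem:compile} gives the automaton. Every step of the construction is effective.
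\end{proof}

\begin{example}
Fix $d$. The matrices whose columns shatter no $d+1$ rows form a hereditary set that is recognizable in logarithmic space. So there is a single finite-state class of VC dimension $d$ that has \emph{every} finite total class of VC dimension at most $d$ as a pattern.
\end{example}

\section{Undecidability and complexity of finite-state learnability}\label{sec:undec}

\subsection{Undecidability}
Whether a given matrix is a pattern is decidable, so Rice's Theorem cannot hold for finite-state classes as it stands. It does hold for properties that ignore any finite number of patterns. Call a property of hereditary sets \emph{asymptotic} if it never distinguishes two sets that differ in only finitely many reduced matrices. Finiteness of the VC dimension is an example. Call the property \emph{nontrivial} if it holds of $\Pat(\cH)$ for some but not all finite-state classes $\cH$.

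\begin{theorem}\label{thm:rice}
For every nontrivial asymptotic property, it is undecidable whether the set of patterns of a given finite-state class has that property.
\end{theorem}
\begin{proof}
Negating the property if necessary, assume that the empty set has it. Then so does every hereditary set with finitely many reduced members. Fix a finite-state $\cH$ such that $\Pat(\cH)$ lacks it. Let $n(G)$ be the number of entries of $\mathrm{red}(G)$, and put
\[
\cC_e:=\{G\in\Pat(\cH):\ \phi_e(e)\text{ does not halt within }n(G)\text{ steps}\}.
\]
Deleting, permuting and duplicating lines cannot increase $n(G)$, so $\cC_e$ is hereditary. Using Fact \ref{fact:easy}, we can compute from $e$ a linear-space machine for $\cC_e$. Theorem \ref{thm:main} turns it into an automaton with set of patterns $\cC_e$. If $\phi_e(e)\downarrow$, then $\cC_e$ has finitely many reduced members and has the property. Otherwise $\cC_e=\Pat(\cH)$, which does not.
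\end{proof}

A graph is \emph{automatic} if its vertices form a regular language and its edges are recognized by a finite automaton reading two words in parallel. The following refutes Conjecture 7.3 of \citet{BFM23}.

\begin{corollary}
It is undecidable whether the cliques of an automatic graph have bounded size.
\end{corollary}
\begin{proof}
Given a finite-state class, take as vertices the pairs $(x,\theta)$ with $h_\theta(x)=1$. Join $(x,\theta)$ and $(x',\theta')$ if $h_\theta(x')=h_{\theta'}(x)=0$. This graph is effectively automatic, and it has a clique of size $n$ exactly if the $n\times n$ identity matrix is a pattern. Containing all identity matrices is a nontrivial asymptotic property.
\end{proof}

Theorem \ref{thm:rice} already shows that PAC learnability is undecidable. It does not directly apply to online learnability, because the hypotheses of a shattered tree may be undefined off their own branches. The next result covers both.

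\begin{theorem}\label{thm:gap}
From $e$ we can compute an automaton for a finite-state class $\cH_e$ such that $\LD(\cH_e)<\infty$ if $\phi_e(e)\downarrow$, and $\VC(\cH_e)=\infty$ if $\phi_e(e)\uparrow$. Hence every notion of learnability that follows from online learnability and implies PAC learnability is undecidable for finite-state classes.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:tape} there is a subroutine $T$ that, with a chain of length $\ell$ stored, can be completed if and only if $\phi_e(e)$ does not halt within $\ell$ steps. Let $\cH_e$ be the class that Lemma \ref{lem:compile} gives for $\Pi_T$. If $\phi_e(e)\uparrow$, then every matrix is accepted by Lemma \ref{lem:chains}(b), so $\VC(\cH_e)=\infty$.

Suppose $\phi_e(e)$ halts within $L\geq1$ steps, and suppose there is a shattered tree of depth $2L$. Let $u_1,\dots,u_L$ be the instances at the nodes $0^0,\dots,0^{L-1}$. Let $\theta_1,\dots,\theta_L$ be parameters for the hypotheses at $L$ distinct leaves extending $0^L$. Then $h_{\theta_j}(u_i)=0$ for all $i,j$. By the proof of Lemma \ref{lem:compile}, these words describe an accepting run on the $L\times L$ zero matrix.

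We claim that no pick in this run selects two lines. Suppose a pick selects rows $i<i'$. A leaf extending $0^{i'-1}1$ gives a parameter $\theta$ with $h_\theta(u_i)=0$ and $h_\theta(u_{i'})=1$. Both values are defined, so $\theta$ carries the same path as $u_i$ and $u_{i'}$, and the assertion in this pick succeeds for both pairs. The bit that $\theta$ guesses for the register $v$ must then equal both 0 and 1. The case of two columns is symmetric, using the instance at the node where their branches separate.

By Lemma \ref{lem:chains}(a), $T$ is completed with a chain of length $L$ stored, which is impossible. So $\LD(\cH_e)<2L$. The last statement follows from Theorem \ref{thm:ahhm}.
\end{proof}

\begin{example}\label{ex:zfc}
Let machine $e$ search for a contradiction in ZFC. The proof above can be carried out in ZFC, so the PAC learnability of $\cH_e$ is provably equivalent to the inconsistency of ZFC. If ZFC is arithmetically sound, then by G\"odel's second incompleteness theorem it neither proves nor refutes that this particular automaton defines a learnable class.
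\end{example}

Undefined values can be eliminated in two standard models, which we again take in the realizable case and with improper learners. In \emph{multiclass} PAC learning, labels are words. A class $\{f_\theta\}$ is then finite-state if an automaton recognizes the relation $f_\theta(x)=y$. In \emph{robust} PAC learning \citep{MHS19}, a prediction is correct only if it is correct on every allowed perturbation of the instance. The reductions below use known devices: labels that name the hypothesis \citep[cf.][]{DS14}, and the view of robust classifiers as partial hypotheses \citep{AHM22}.

\begin{proposition}
For total finite-state classes, multiclass PAC learnability is undecidable. So is robust PAC learnability with binary labels, even if the adversary may change only the first bit of an instance.
\end{proposition}
\begin{proof}
We reduce from PAC learnability of a finite-state class $\cH=\{h_\theta\}$.

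For multiclass learning, let $f_\theta(x)$ be $h_\theta(x)$ if this is defined, and the word $\#\theta$ otherwise, where $\#$ is a new symbol. A learner for $\{f_\theta\}$ gives one for $\cH$, on replacing nonbinary predictions by 0. Conversely, suppose $\cH$ is learnable. If the sample contains a label $\#\theta$, output $f_\theta$, which has risk zero. Otherwise run the learner for $\cH$. Let $p$ be the probability of a nonbinary label. If $p>\epsilon/2$, the first case has probability at least $1-\delta$ once $m\geq(2/\epsilon)\ln(1/\delta)$. Suppose $p\leq\epsilon/2$. Given the second case, the sample is i.i.d.\ from the distribution conditioned on a binary label, under which a member of $\cH$ has risk zero. So for $m\geq m_\cH(\epsilon/2,\delta)$, the risk is at most $p+\epsilon/2\leq\epsilon$ with probability at least $1-\delta$.

For robust learning, use instances $bx$ with $b\in\{0,1\}$. Let $g_\theta(bx)$ be $h_\theta(x)$ if this is defined, and $b$ otherwise. Then $g_\theta$ is robustly correct on $(bx,y)$ exactly if $h_\theta(x)=y$. A learner for $\cH$ becomes a robust learner by ignoring the first bit. A robust learner becomes a learner for $\cH$ by prefixing 0 to every instance.
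\end{proof}

\subsection{Arithmetical complexity}
For classes given by arbitrary programs, finiteness of the VC dimension is $\Sigma_2$-complete \citep{Sch99,Ste22}. For automata it lies exactly one level lower.

\begin{proposition}\label{prop:sigma}
PAC learnability and online learnability of finite-state classes are $\Sigma_1$-complete. No computable function of $\cA$ bounds $\VC(\cH_\cA)$ in all cases where it is finite.
\end{proposition}
\begin{proof}
Both problems are $\Sigma_1$ by Theorem \ref{thm:ahhm} and Fact \ref{fact:easy}, and $\Sigma_1$-hard by Theorem \ref{thm:gap}. A computable bound would make PAC learnability decidable, by Fact \ref{fact:easy}.
\end{proof}

We now turn to the model of \citet{BHMSY19}. Here total hypotheses are identified with subsets of $\cX$.

\begin{definition}
A total class $\cH$ is \emph{EMX learnable} if there is a function $A$ from finite sequences of instances to $\cH$ with the following property. For all $\epsilon,\delta\in(0,1)$ there is $m_0$ such that, for all $m\geq m_0$ and all distributions $\cD$ on $\cX$,
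\[
\mathbb{P}_{S\sim\cD^m}\Big[\cD(A(S))\geq\sup_{h\in\cH}\cD(h)-\epsilon\Big]\geq1-\delta.
\]
\end{definition}

The \emph{value} of a probabilistic finite automaton with rational transition probabilities is the supremum of its acceptance probabilities $\mathrm{acc}(w)$ over all words $w$. Whether the value equals 1 is undecidable \citep{GO10}, and in fact $\Pi_2$-complete \citep{CSV13}. To reduce from this problem we replace each random choice by the sum of two choices made by opposing parties, a standard device in the theory of games \citep[see][]{CDGH10}.

\begin{theorem}\label{thm:emx}
The value 1 problem many-one reduces to EMX learnability of total finite-state classes. Hence the latter problem is $\Pi_2$-hard.
\end{theorem}
\begin{proof}
Take a probabilistic automaton over an alphabet $\Delta$. Add to $\Delta$ a neutral letter that leaves every state unchanged, which does not affect the value. With $k$ a common denominator of the transition probabilities, there is a deterministic automaton $\mathcal{B}$ over $\Delta\times\mathbb{Z}_k$ such that $\mathrm{acc}(w)$ is the fraction of $\rho\in\mathbb{Z}_k^{|w|}$ for which $\mathcal{B}$ accepts $(w,\rho)$.

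Let $X_n$ be the set of triples $(\rho,i,b)\in\mathbb{Z}_k^n\times\{1,\dots,n\}\times\{0,1\}$, each written as the word $\rho$ with position $i$ marked by $b$. There are two kinds of hypotheses of length $n$:
\begin{align*}
h_{w,\sigma}&:=\{(\rho,i,b)\in X_n:\mathcal{B}\text{ accepts }(w,\rho+\sigma)\} && (w\in\Delta^n,\ \sigma\in\mathbb{Z}_k^n),\\
h_g&:=\{(\rho,i,b)\in X_n:g_i=b\} && (g\in\{0,1\}^n).
\end{align*}
Every other parameter word defines the empty set. This is a total finite-state class $\cH$. We show that it is EMX learnable if and only if the value is 1.

Suppose the value is 1, and let $t\geq1$. Choose a nonempty word $w$, of length $n_0$ say, with $\mathrm{acc}(w)\geq1-1/t$. Let $\cH^t$ consist of all hypotheses of length below $n_0$ and, for each $n\geq n_0$, of the $k^{n_0}$ hypotheses $h_{w',\sigma}$ in which $w'$ is $w$ followed by neutral letters and $\sigma$ is zero after position $n_0$. Each point of $X_n$ lies in a fraction $\mathrm{acc}(w)$ of these $k^{n_0}$ sets. So for every $\cD$, one of them has mass at least $\cD(X_n)-1/t$. It follows that
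\[
\sup_{h\in\cH^t}\cD(h)\geq\sup_{h\in\cH}\cD(h)-1/t.
\]
A set shattered by $\cH^t$ lies in a single $X_n$, and the number of members of $\cH^t$ of each length is bounded. So $\VC(\cH^t)<\infty$. By uniform convergence there is $m_t$ such that, from $m\geq m_t$ examples, maximizing empirical mass over $\cH^t$ comes within $2/t$ of $\sup_{h\in\cH}\cD(h)$ with probability at least $1-1/t$. Take the $m_t$ increasing, and on $m$ examples use the largest $t$ with $m_t\leq m$, if there is one. This learns $\cH$.

Suppose instead that the value is at most $1-\gamma$, where $0<\gamma\leq1/4$. Fix a learner and a sample size $m\geq1$, and let $n=2m$. For $g\in\{0,1\}^n$, let $\cD_g$ draw $\rho$ and $i$ uniformly and independently, and set $b=g_i$. Then $\cD_g(h_g)=1$, whereas every hypothesis of the first kind has mass at most $1-\gamma$. Now draw $g$ uniformly. Given the sample, at least half of the bits of $g$ remain uniform, so every hypothesis of the second kind has conditional expected mass at most $3/4\leq1-\gamma$. Hence for some $g$ the learner's output has expected $\cD_g$-mass at most $1-\gamma$. The guarantee for $\epsilon=\delta=\gamma/3$ would give at least $1-2\gamma/3$. So $\cH$ is not EMX learnable.
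\end{proof}

\begin{corollary}\label{cor:unprov}
If ZFC is arithmetically sound, there is a finite-state class that is EMX learnable, but not provably so in ZFC.
\end{corollary}
\begin{proof}
The reduction above is provably correct in ZFC. By soundness, a proof that one of its classes is learnable therefore implies that the value is 1. If every learnable class had such a proof, searching for proofs would show that the value 1 problem is $\Sigma_1$.
\end{proof}

For EMX and multiclass learning we have only given lower bounds.

\begin{question}
What is the exact arithmetical complexity of EMX learnability, and of multiclass PAC learnability, for finite-state classes?
\end{question}

\section{Conclusion and discussion}\label{sec:concl}
We characterized the sets of patterns of finite-state classes as the hereditary sets in nondeterministic linear space. This can be read as a preservation theorem in the manner of {\L}o\'s and Tarski: a linear-space property of matrices that is hereditary can be verified, within the same space, by universal assertions alone. From it and its proof we obtained the undecidability of PAC and online learnability for partial classes, and of multiclass and robust learnability for total classes. The constructions use either undefined values or a feature of the learning model that stands in for them. They make no claim about ordinary PAC learning of total binary classes.

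Returning to our opening question, undecidability of learnability does not require a presentation that can run a Turing machine. Each label in our classes is computed with constant memory, and every first-order statement about them can be decided. The computation arises only from the demand that many hypotheses be defined on many instances at once, and learnability turns on whether that demand can be met at every size.

\citet{Ste22} observed that independence from ZFC occurs for PAC learning as well as for EMX learning, so that the contrast drawn by \citet{BHMSY19} between the two rests on which models of set theory one admits. For finite-state classes there is a contrast within arithmetic. PAC learnability can be independent (Example \ref{ex:zfc}), but when it holds it has a finite certificate, namely a bound on the VC dimension together with the computation that verifies it (Proposition \ref{prop:sigma}). EMX learnability can hold without being provable (Corollary \ref{cor:unprov}). By Theorem \ref{thm:emx}, it is not characterized by the finiteness of any parameter whose upper bounds can be verified by an algorithm from the automaton.

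\end{document}
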